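\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
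\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\se}{\mathsf e}
\newcommand{\sH}{\mathsf H}

\title{Simulated Annealing Finds Near Ground States\\ of Pure Spherical Kac Spin Glasses with a Free Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study annealed Langevin dynamics for a Kac version of the pure spherical $p$-spin model, $p\geq 3$. Each site of a box of side $L$ in $\bbZ^d$ carries a spherical spin of dimension $N$, and the interactions have range $W$. The limit $N\to\infty$ is taken first, with the running time fixed. With periodic boundary conditions, no bounded schedule takes a uniform start past the Cugliandolo--Kurchan threshold $E_\infty=2\sqrt{(p-1)/p}$. We prove that a free boundary removes this obstruction. If $W$ is large and $L$ is large depending on $W$, a cooling schedule with two linear pieces reaches the ground state energy, up to an arbitrarily small error per coordinate. In the same regime, annealing approximates the Gibbs measure in relative entropy per coordinate at any positive temperature, including those below the static transition.
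\end{abstract}

\section{Introduction}

Fix integers $p\geq3$, $d\geq1$ and $1\leq W\leq L$. Let $\Lambda=\{1,\dots,L\}^d$ and $V=L^d$. The configuration space is
\[
\cS=\big\{x=(x_i)_{i\in\Lambda}:\ x_i\in\bbR^N,\ \|x_i\|^2=N\big\}.
\]
Spins interact inside \emph{windows} $A_a$. For the \textbf{free} boundary condition these are the sets $(a+\{1,\dots,W\}^d)\cap\Lambda$ with $a\in\bbZ^d$. For the \textbf{periodic} boundary condition they are the sets $a+\{1,\dots,W\}^d$ reduced modulo $L$, with $a\in(\bbZ/L\bbZ)^d$. Given independent order $p$ tensors $G=(G_a)$ with i.i.d.\ standard Gaussian entries, the Hamiltonian is
\begin{equation}\label{eq:H}
H(x)=N^{-\frac{p-1}2}W^{-\frac{dp}2}\sum_a\big\la G_a,\ x_{A_a}^{\otimes p}\big\ra .
\end{equation}
With the overlaps $R_i(x,y)=\la x_i,y_i\ra/N$, its covariance is $\E H(x)H(y)=N\xi(R(x,y))$, where
\begin{equation}\label{eq:xi}
\xi(q)=\sum_a\bar q_a^{\,p},\qquad \bar q_a=W^{-d}\sum_{i\in A_a}q_i .
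\end{equation}
This is a block version of the Kac spin glasses of \cite{FT04,FM07}. The case $L=W=1$ is the usual pure $p$-spin model, which we call the \emph{mean-field} model.

A \emph{schedule} is a deterministic bounded measurable function $t\mapsto\beta_t\geq0$ on an interval $[0,T]$. Neither the function nor $T$ may depend on $N$. Simulated annealing is the diffusion on $\cS$ given by
\begin{equation}\label{eq:sde}
\de x_i=b_i^{\beta_t}(x)\,\de t+\sqrt2\Big(\de B_i-\frac{x_i\la x_i,\de B_i\ra}N\Big),\qquad
b^\beta_i(x)=\beta\nabla_iH(x)-\Big(1-\frac1N+\beta r_i(x)\Big)x_i ,
\end{equation}
where $r_i(x)=\la x_i,\nabla_iH(x)\ra/N$. All sites are at the same temperature. For constant $\beta$ the process is reversible for the Gibbs measure $\mu_\beta(\de x)=Z_\beta^{-1}e^{\beta H(x)}\de x$, where $\de x$ is the uniform probability measure. Unless stated otherwise, $x(0)$ is uniform and independent of $G$.

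\paragraph{The Threshold Energy and the Ground State}
The mean-field model has a dynamical transition $\beta_d$ and a static (Kauzmann) transition $\beta_c>\beta_d$, given by
\begin{equation}\label{eq:betas}
\beta_d^{-2}=\max_{0<q<1}pq^{p-2}(1-q),\qquad \beta_c^2=\min_{0<q<1}\frac{-q-\log(1-q)}{q^p}.
\end{equation}
The maximum is attained at $q_d=\frac{p-2}{p-1}$. For $\beta>\beta_d$, let $q_+(\beta)\in(q_d,1)$ be the larger root of $\beta^2pq^{p-2}(1-q)=1$. The minimum is attained at $q_+(\beta_c)$. The function
\[
\se(\tau)=\frac{1+(p-1)\tau}{\sqrt{p\tau}}
\]
decreases on $(0,\frac1{p-1}]$. The threshold energy and the ground state energy \cite{ABC13,Sub23} are
\[
E_\infty=\se\Big(\frac1{p-1}\Big)=2\sqrt{\frac{p-1}p},\qquad E_\star=\se\big(1-q_+(\beta_c)\big)>E_\infty .
\]
As $p$ grows, $E_\infty$ stays below $2$, while $E_\star$ is of order $\sqrt{\log p}$.

Cugliandolo and Kurchan \cite{CK93} predicted that low temperature dynamics stalls at $E_\infty$. Sellke \cite{Sel24} proved this on dimension-free time scales. His upper bound uses the hardness theorem of Huang and Sellke \cite{HS21,HS23} for Lipschitz algorithms, and it covers annealing schedules. In the positive direction, annealing is known to sample spherical models in a range of temperatures above the dynamical transition \cite{HMRW25}, and the Sherrington--Kirkpatrick model throughout its replica symmetric phase \cite{HLY26}.

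Does the threshold survive when the model is given a spatial structure? In the usual picture of Kac glasses, passing it requires activated events, whose time scale diverges in the Kac limit. There are two reasons to suspect that a boundary changes this. In experiments, a mobile free surface allows the preparation of unusually deep glasses \cite{Swa07}, and such glasses melt through fronts that start at the surface \cite{Wol09}. In coding theory, spatial coupling with a boundary raises the threshold of message passing to the optimal one \cite{KRU11,YJNP12,DJM13}. Hassani, Macris and Urbanke \cite{HMU13} found by the cavity method that, for coupled constraint satisfaction problems, the dynamical threshold moves to the condensation threshold. See also \cite{AMV15} for message passing with decimation, and \cite{CFMZ14} for fronts in coupled mean-field models. We ask what happens to the physical dynamics, and whether it can continue past the static transition.

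\subsection{Our Results}

We show that the energy attainable by annealing depends on the boundary condition. It is $E_\infty$ on the torus, and it approaches $E_\star$ in a large free box with long range interactions. The free Hamiltonian is obtained from the periodic one by deleting the interactions that wrap around the torus, so the two have the same bulk.

\paragraph{Statement of the Lower Bound}
A \emph{two-speed schedule} is a continuous increasing schedule that starts at $0$ and has at most two linear pieces. Let $\nu_t$ be the law of $x(t)$ given $G$. Throughout, $c>0$ may depend on every parameter except $N$, and $N$ is sufficiently large.

\begin{theorem}\label{thm:ground}
Let $p\geq3$, $d\geq1$ and $\eps>0$. Suppose $W\geq W_0(p,\eps)$ and $L\geq L_0(p,d,\eps,W)$. For the free boundary condition there is a two-speed schedule such that, with probability at least $1-e^{-cN}$,
\[
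E_\star-\eps\ \leq\ \frac{H(x(T))}{NV}\ \leq\ \max_{x\in\cS}\frac{H(x)}{NV}\ \leq\ E_\star+\eps .
\]
\end{theorem}

This is the zero temperature form of a statement that holds at every temperature.

\begin{theorem}\label{thm:gibbs}
Let $p\geq3$, $d\geq1$, $\beta>0$ and $\eps>0$. Suppose $W\geq W_0(p,\beta,\eps)$ and $L\geq L_0(p,d,\beta,\eps,W)$. For the free boundary condition there is a two-speed schedule ending at $\beta$ such that
\[
\limsup_{N\to\infty}\frac1{NV}\,\E\,\KL(\nu_T\,\|\,\mu_\beta)\leq\eps .
\]
\end{theorem}

The main case is $\beta>\beta_c$. There the mean-field free energy has one step of replica symmetry breaking, and the proof shows that annealing attains this value up to $\eps$. We know of no earlier proof that annealing does so in dimension-free time.

\begin{remark}
The proof gives no explicit bound on $T$. For $\beta\geq\beta_c$ the duration of the second piece is chosen before $L$, and that of the first piece after $L$. We do not know whether one linear piece, or a quench to a constant temperature, would suffice. Theorem~\ref{thm:gibbs} makes no claim about total variation distance.
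\end{remark}

One step of the proof concerns the mean-field model itself. Barrat, Burioni and M\'ezard \cite{BBM96} predicted that an equilibrium sample at $\beta_1\in(\beta_d,\beta_c)$ follows its metastable state when it is cooled; see also \cite{KZ10}. Limiting equations for dynamics with disorder-dependent starting points were derived in \cite{DS20}. We prove that slow cooling attains at least the predicted energy.

\begin{corollary}\label{cor:follow}
Let $p\geq3$, $L=W=1$ and $\beta_1\in(\beta_d,\beta_c)$. Draw $x(0)$ from $\mu_{\beta_1}$, and use the linear schedule from $\beta_1$ to $\beta$ of duration $T$. Then
\[
\liminf_{\beta\to\infty}\ \liminf_{T\to\infty}\ \liminf_{N\to\infty}\ \frac{\E H(x(T))}N\ \geq\ \se\big(1-q_+(\beta_1)\big)\ >\ E_\infty .
\]
\end{corollary}

\paragraph{On the Proof of Theorems~\ref{thm:ground} and \ref{thm:gibbs}}
The lower bound in \cite{Sel24} has two parts: the dynamics reaches approximate local maxima, and a uniform Hessian estimate bounds their energy. We follow this plan at positive temperature. Approximate local maxima are replaced by laws with small Fisher information, and the Hessian estimate by a uniform estimate for products of Hessians. This gives an identity at each site between the radial derivative and the plateau $q_i$ of the autocorrelation function (Proposition~\ref{prop:plateau}).

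The first piece of the schedule ends at some $\beta_1$ just below $\beta_c$. Near equilibrium, the identity makes $q$ an approximate solution of a coupled fixed point equation. With a free boundary the only solution is zero. This prevents the energy from lagging behind its equilibrium value.

The second piece is too fast for the boundary to affect the bulk, so it suffices to analyze it in the mean-field model. There we show that a law with small Fisher information is carried by approximate solutions of the Thouless--Anderson--Palmer (TAP) equation. We then bound its entropy by a first moment estimate for such solutions. The free energy gained in the first stage is too large to be carried by shallow solutions. A differential inequality shows that this remains true as the temperature goes to zero. In particular, we never need to show that the trajectory stays in one state.

\paragraph{Statement of the Upper Bound}
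Without the boundary, the threshold is that of \cite{Sel24}, although the ground state is no easier or shallower.

\begin{theorem}\label{thm:torus}
Let $p\geq3$, $d\geq1$, $1\leq W\leq L$ and $\eps>0$, and take the periodic boundary condition. For every schedule,
\[
\bbP\big[H(x(T))\leq(E_\infty+\eps)NV\big]\geq1-e^{-cN}.
\]
Some constant schedule attains $H(x(T))\geq(E_\infty-\eps)NV$ with the same probability. If $W$ and $L$ are as in Theorem~\ref{thm:ground}, then $\E\max_{\cS}H\geq(E_\star-2\eps)NV$.
\end{theorem}

\paragraph{On Mixed $p$-Spin Models}
We use homogeneity of $H$ in both stages, to recover the energy from the radial derivatives. The second stage also reflects the fact that, in a pure model, the deepest states at $\beta_c$ remain the deepest at all lower temperatures. This is expected to fail for generic mixtures, and we make no claim about them.

\subsection{Notations and Technical Preliminaries}

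We write $K$ for constants that do not depend on $N$ and may change from line to line. Each site lies in exactly $W^d$ windows. Hence $(L-W+1)^d\leq\xi(\one)\leq V$. Let $F(\beta)=\lim N^{-1}\E\log Z_\beta$ be the free energy of the mean-field model, and put
\[
\theta(q)=1-q^p-pq^{p-1}(1-q).
\]

\begin{proposition}\label{prop:static}
(a) We have $F(\beta)=\beta^2/2$ for $\beta\leq\beta_c$. For $\beta\geq\beta_c$,
\[
F(\beta)=\beta E_\star q^{p/2}+\tfrac12\log(1-q)+\tfrac12\beta^2\theta(q),
\]
where $q$ is the larger root of $\beta^2pq^{p-2}(1-q)^2=1-q_+(\beta_c)$.

(b) For either boundary condition, $\limsup_N(NV)^{-1}\E\log Z_\beta\leq F(\beta)$.
\end{proposition}

\begin{proof}
Part (a) is \cite[Theorems 1 and 2]{Sub23}. For (b), note that $\xi$ is convex on $[0,1]^\Lambda$. By \cite[Corollary 2.3]{BS22}, the limit is then the infimum of the multi-species Crisanti--Sommers functional over measures and monotone paths from $0$ to $\one$. On the path $q\mapsto q\one$ this is the single-species functional of $\beta^2V^{-1}\xi(\one)q^p$, which is at most that of $\beta^2q^p$.
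\end{proof}

The \emph{planted law} $\bbP_\beta$ of $(G,x)$ has density $\exp(\beta H(x)-N\beta^2\xi(\one)/2)$ with respect to $\bbP_0$, the law under which $x$ is uniform and independent of $G$. Equivalently, $x$ is uniform and
\[
G_a=G_a^0+\beta N^{-\frac{p-1}2}W^{-\frac{dp}2}x_{A_a}^{\otimes p},
\]
with $G^0$ standard Gaussian and independent of $x$. To start the dynamics from $\bbP_{\beta_0}$ means to give $(G,x(0))$ this law.

Let $\Gamma=\max_a\|G_a\|_{\op}/\sqrt N$, where $\|\cdot\|_\op$ is the injective norm. A net argument gives $K_0=K_0(p,d,W,\beta_0)$ such that $\bbP_{\beta_0}[\Gamma>K_0+s]\leq e^{-cN(1+s^2)}$ for $s\geq0$. Call $G$ \emph{regular} if $\Gamma\leq K_0$. Write $H(x)=\sH(x,\dots,x)$ with $\sH$ symmetric and $p$-linear. For regular $G$,
\[
|\sH(z^1,\dots,z^p)|\leq KN^{1-p/2}\prod_l\|z^l\|.
\]
Each bound below that holds with a constant $K$ for regular $G$ holds with $Ke^{K\Gamma}$ for all $G$. Irregular $G$ therefore contribute negligibly to all expectations, and we do not track them.

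\subsubsection{Concentration}

As in \cite{BDG06,Sel24}, we compare \eqref{eq:sde} with an equation that has additive noise. Let $\pi$ be the nearest point projection onto the product of the balls $\|x_i\|\leq\sqrt N$. Define
\begin{equation}\label{eq:y}
y(t)=x(0)+\int_0^tb^{\beta_s}(\pi y(s))\,\de s+\sqrt2B(t).
\end{equation}
For regular $G$ the map $b^\beta\circ\pi$ is $K$-Lipschitz. This constant does not depend on $L$, because $b_i^\beta$ involves at most $(2W)^d$ sites.

\begin{lemma}\label{lem:conc}
Start from $\bbP_{\beta_0}$, and fix $T,\bar\beta,\eps>0$. The following hold with probability at least $1-e^{-cN}$, with $c$ uniform over schedules bounded by $\bar\beta$ and over $s,t\leq T$. First, $\sup_{u\leq T}\|x(u)-y(u)\|\leq\eps\sqrt N$. Second, each of $R_i(x(s),x(t))$, $r_i(x(t))$ and $H(x(t))/N$ is within $\eps$ of its mean. In particular, their variances tend to zero uniformly.
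\end{lemma}

\begin{proof}
The process $x$ solves \eqref{eq:y} up to the martingales $\sqrt2\int x_i\la x_i,\de B_i\ra/N$. Each has total quadratic variation $2T$. By the exponential inequality for martingales in Hilbert space, its norm exceeds $\delta\sqrt N$ with probability at most $2e^{-\delta^2N/(4T)}$. Gr\"onwall's inequality gives the first claim.

By rotational invariance we may fix $x(0)$. Changing $G$ to $G'$ changes the drift by at most $K\|G-G'\|_2$. So for regular $G$, the point $y(t)$ is a $K$-Lipschitz function of $G$ in the Euclidean norm, and of $B$ in the supremum norm. The three observables, evaluated along $\pi y$, are therefore $KN^{-1/2}$-Lipschitz. Apply Gaussian concentration in $B$ given $G$. Then apply it in $G$ to a Lipschitz extension of the conditional mean from the regular set.
\end{proof}

\subsubsection{Entropy Production}

Let $\mathbb Q$ be a law of $(G,x)$, and let $\nu$ be the conditional law of $x$ given $G$. At inverse temperature $\beta$, define the energy, free energy and Fisher information
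\begin{equation}\label{eq:F}
\begin{gathered}
\cE=\frac{\E H(x)}N,\qquad
\cF=\beta\cE-\frac{\KL(\mathbb Q\|\bbP_0)}N=\frac{\beta^2\xi(\one)}2-\frac{\KL(\mathbb Q\|\bbP_\beta)}N,\\
\cI=\frac1N\,\E\Big\|\nabla_{\cS}\log\frac{\de\nu}{\de\mu_\beta}(x)\Big\|^2 .
\end{gathered}
\end{equation}
We add a subscript $t$ when $\mathbb Q$ is the law of $(G,x(t))$ and $\beta=\beta_t$. Consider a continuous piecewise linear schedule started from $\bbP_{\beta_0}$, where $\beta_0$ is its initial value. Then $\nu_t$ has a smooth positive density, and the Fokker--Planck equation gives
\begin{equation}\label{eq:balance}
\cF_t=\frac{\beta_0^2\xi(\one)}2+\int_0^t\big(\dot\beta_s\cE_s+\cI_s\big)\,\de s .
\end{equation}
We also use the standard inequality, valid for any two laws and any event $\mathcal A$,
\begin{equation}\label{eq:fano}
\mathbb Q(\mathcal A)\log\frac1{\bbP(\mathcal A)}\leq\KL(\mathbb Q\|\bbP)+\log2 .
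\end{equation}

\subsubsection{Products of Hessians}

For a tuple $z=(z^1,\dots,z^{p-2})$ of vectors in $(\bbR^N)^\Lambda$, let $M(z)$ be the matrix $p(p-1)\sH(z^1,\dots,z^{p-2},\cdot,\cdot)$. Put
\[
\eta_{ij}(z,z')=\frac{p(p-1)}{W^{2d}(p-2)!}\sum_{a:\,i,j\in A_a}\ \sum_{\sigma\in S_{p-2}}\ \prod_{l}\bar R_a\big(z^l,z'^{\sigma(l)}\big),
\]
where $\bar R_a$ is the window average from \eqref{eq:xi}. We identify a point $x$ with the tuple $(x,\dots,x)$. Then $M(x)=\nabla^2H(x)$ and $\eta_{ij}(x,y)=\partial_{ij}\xi(R(x,y))$. Let $\tr_i$ denote $N^{-1}$ times the trace of the $(i,i)$ block. A matrix is \emph{block scalar} if it acts on each $x_i$ as a multiple of the identity.

The next lemma extends the uniform semicircle law of Subag \cite{Sub21} to several matrices, by the same union bound.

\begin{lemma}\label{lem:trace}
Fix $k$ and $K$, and write $M_l=M(z_l)$. Under $\bbP_{\beta_0}$,
\[
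\tr_i(M_0D_0\cdots M_kD_k)=\sum_{l=1}^k\sum_j\eta_{ij}(z_0,z_l)\,\tr_j(D_0M_1\cdots M_{l-1}D_{l-1})\,\tr_i(D_lM_{l+1}\cdots M_kD_k)+o(1).
\]
The error tends to zero in probability, uniformly over tuples of vectors of norm at most $K\sqrt N$ and block scalar $D_l$ of norm at most $K$. In particular, in the mean-field model the spectral measure of $\nabla^2H(m)$ approaches the semicircle law of variance $\xi''(R(m,m))$, uniformly over $\|m\|\leq\sqrt N$.
\end{lemma}

\begin{proof}
Work first under $\bbP_0$, with all $z_l$ and $D_l$ fixed. In each block, project away from the span of the corresponding blocks of the given vectors. This changes each $M_l$ by a matrix of bounded rank, and each trace by $O(1/N)$. Choose orthonormal bases of the remaining subspaces. For $\alpha$ in block $i$ and $\gamma$ in block $j$,
\[
\E\,(M_0)_{\alpha\gamma}(M_l)_{\alpha'\gamma'}=N^{-1}\eta_{ij}(z_0,z_l)\,(\delta_{\alpha\gamma'}\delta_{\gamma\alpha'}+\delta_{\alpha\alpha'}\delta_{\gamma\gamma'}).
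\]
Integrate by parts in $M_0$. The first pairing gives the stated identity in expectation, and the second contributes $O(1/N)$.

The map $G\mapsto M_l$ is $KN^{-1/2}$-Lipschitz into the Frobenius norm. So each trace is $K/N$-Lipschitz on the regular set. Hence the probability that $G$ is regular and the identity fails by $\eps$ is at most $e^{-cN^2}$. Both sides are $K$-Lipschitz in $z_l/\sqrt N$ and $D_l$, so a union bound over a net of size $e^{KN}$ gives uniformity. The density of $\bbP_{\beta_0}$ has second moment at most $e^{KN}$, so the bound transfers by Cauchy--Schwarz. For the last claim, the identity with all $M_l$ equal is the recursion for the semicircle moments.
\end{proof}

\section{Locally Stationary States}\label{sec:local}

The following notion is adapted from \cite{LMRRW24}. The idea that small entropy production forces the fluctuation-dissipation relation is due to \cite{CDK97}.

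\begin{definition}
A sequence of laws of $(G,x(0))$, indexed by $N\to\infty$, is \textbf{locally stationary} at $\beta>0$ if:
\begin{enumerate}
\item The marginal of $G$ is that of $\bbP_{\beta_0}$ for a fixed $\beta_0$, and $\nu$ has a smooth positive density.
\item $\cI\to0$.
\item Under the dynamics at constant $\beta$, the variances of $R_i(x(s),x(t))$ and $r_i(x(t))$ tend to zero for all $i,s,t$.
\end{enumerate}
\end{definition}

Slow annealing is locally stationary at almost every temperature. This gives the comparison principle that we use in both stages.

\begin{lemma}\label{lem:compare}
Let $0\leq\alpha_0<\alpha_1$, and let $\gamma\in C^1[\alpha_0,\alpha_1]$ satisfy $\gamma(\alpha_0)<\alpha_0^2\xi(\one)/2$. Suppose that every locally stationary sequence at every $\beta\in(\alpha_0,\alpha_1)$ satisfies
\begin{equation}\label{eq:hyp}
\liminf\cF>\gamma(\beta)\quad\Longrightarrow\quad\liminf\cE\geq\gamma'(\beta).
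\end{equation}
Then for the linear schedule from $\alpha_0$ to $\alpha_1$ of duration $T$, started from $\bbP_{\alpha_0}$,
\[
\liminf_{T\to\infty}\ \liminf_{N\to\infty}\int_0^T\dot\beta_t\cE_t\,\de t\ \geq\ \gamma(\alpha_1)-\gamma(\alpha_0).
\]
\end{lemma}

\begin{proof}
Choose $T_n,N_n\to\infty$ along which the integral tends to the left side. By Lemma~\ref{lem:conc}, we can take $N_n$ so large that the variances there are at most $1/n$ on $[0,T_n+n]$, for all schedules bounded by $\alpha_1$. Write $\cE^n(\beta),\cF^n(\beta),\cI^n(\beta)$ for the values at the time when the schedule equals $\beta$.

The energies are bounded, and $\cF^n\leq\alpha_1^2V/2$ by \eqref{eq:F}. So \eqref{eq:balance} gives
\[
\int_{\alpha_0}^{\alpha_1}\cI^n\,\de\beta\leq\frac K{T_n},\qquad
\cF^n(\beta)\geq f_n(\beta):=\frac{\alpha_0^2\xi(\one)}2+\int_{\alpha_0}^\beta\cE^n .
\]
Along a subsequence, $f_n\to f$ uniformly and $\cI^n(\beta)\to0$ for almost every $\beta$. At each such $\beta$ we have a locally stationary sequence. Let $\beta_*$ be the first point at which $f=\gamma$, or $\alpha_1$ if there is none. By \eqref{eq:hyp} and Fatou's lemma,
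\[
f(\beta_*)-\gamma(\beta_*)\geq f(\alpha_0)-\gamma(\alpha_0)>0 .
\]
Hence $\beta_*=\alpha_1$, and the first inequality in this display is the claim.
\end{proof}

\subsection{The Plateau Equation}

For the rest of this section we fix a locally stationary sequence, and we pass to subsequences freely. Let $P_t$ and $\cL$ be the semigroup and generator at the fixed $\beta$. Let $X$ be the identity map on $\cS$, so that $\cL X=b$.

A smooth, $G$-dependent, vector-valued map $f$ on $\cS$ is \emph{tame} if $\|f\|\leq K\sqrt N$ and $\|Df\|_\op\leq K$. Here $Df$ is the derivative along $\cS$, extended by zero in the normal directions. The maps $X$, $\nabla H$ and $b$ are tame. The Ricci curvature of $\cS$ is nonnegative and the Hessian of $H$ is bounded. The Bakry--\'Emery estimate \cite{BGL14} therefore gives $\|\nabla_\cS P_th\|\leq e^{Kt}P_t\|\nabla_\cS h\|$ for scalar $h$. It follows that $P_t$ preserves tameness and that $\cI_t\leq Ke^{Kt}\cI$ on regular $G$.

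Write $(f,g)_s=N^{-1}\E\la f(x(s)),g(x(s))\ra$, using the Frobenius product for matrices. We omit the subscript when $s=0$. Put $\rho_s=\de\nu_s/\de\mu_\beta$. Integration by parts gives
\[
\int\la f,\cL g\ra\,\de\nu_s=-\int\la Df,Dg\ra\,\de\nu_s-\int\la f,Dg\,\nabla_\cS\log\rho_s\ra\,\de\nu_s .
\]
For tame $f$ and $g$ the last term has expectation $o(N)$. So does $\frac{\de}{\de s}\int\la f,g\ra\de\nu_s=-\int\nabla_\cS\la f,g\ra\cdot\nabla_\cS\log\rho_s\,\de\nu_s$. Thus, locally uniformly in time,
\begin{equation}\label{eq:ibp}
(f,\cL g)_s=-(Df,Dg)_s+o(1),\qquad (f,g)_s=(f,g)+o(1),\qquad (P_tf,g)=(f,P_tg)+o(1).
\end{equation}
The third relation follows from the first by differentiating $(P_uf,P_{t-u}g)$ in $u$.

By \eqref{eq:ibp}, the functions $t\mapsto(X_i,P_tX_i)$ have locally bounded first and second derivatives. We may assume that they converge locally in $C^1$ to limits $C_i$. Put $\chi_i=-C_i'$. By \eqref{eq:ibp} and the variance condition, we may also assume that, in $L^2$,
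\[
R_i(x(s),x(t))\to C_i(|t-s|),\qquad 1+\beta r_i(x(t))\to\lambda_i,
\]
for constants $\lambda_i$. Again by \eqref{eq:ibp},
\begin{equation}\label{eq:pos}
(P_sX_i,P_tX_i)\to C_i(s+t),\qquad (DP_tX_i,DP_tX_i)_s=-(X_i,P_{2t}b_i)+o(1)\to\chi_i(2t).
\end{equation}
Hence $C_i\geq0$ and $\chi_i\geq0$. So $C_i$ decreases from $1$ to a limit $q_i\geq0$, which we call the \emph{plateau}. Euler's identity gives
\begin{equation}\label{eq:euler}
p\beta\lim\cE=\sum_i(\lambda_i-1).
\end{equation}

\begin{proposition}\label{prop:plateau}
For every site $i$, we have $q_i<1$, $\chi_i(t)\to0$ as $t\to\infty$, and
\begin{equation}\label{eq:plateau}
\lambda_i=\frac1{1-q_i}+\beta^2\big(\partial_i\xi(\one)-\partial_i\xi(q)\big).
\end{equation}
In the mean-field model, the function $\varphi(u)=\frac1{1-u}-\beta^2pu^{p-1}$ also satisfies $\varphi(u)\geq\varphi(q)$ for all $u\in(q,1)$.
\end{proposition}

For one site this relation is familiar from \cite{CHS93,CK93}. The description of the response function by semicircular matrices appears in \cite{GM05}.

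\begin{proof}
Regard $\lambda$ as a block scalar matrix. Let $J_{t,s}$ solve
\[
\partial_tJ_{t,s}=\big(\beta\nabla^2H(x(t))-\lambda\big)J_{t,s},\qquad J_{s,s}=I .
\]
We first compare $J_{t,0}$ with the derivative $\hat J_t$ of the flow of \eqref{eq:sde}, viewed as an equation in $(\bbR^N)^\Lambda$. We have $\de\hat J=\nabla b(x)\hat J\,\de t+\de\mathcal M$. Differentiating the noise term in \eqref{eq:sde} shows that the martingale $\mathcal M$ has Frobenius quadratic variation at most $K\|\hat J\|_F^2\,\de t/N$. Hence $\E\|\hat J_t\|_F^2\leq KN$ and $\E\|\mathcal M_t\|_F^2\leq K$. The matrix $\nabla b-(\beta\nabla^2H-\lambda)$ is the sum of a bounded matrix of rank at most $V$ and a block scalar matrix that tends to zero. By Gr\"onwall's inequality, $\E\|\hat J_t-J_{t,0}\|_F^2=o(N)$.

On tangent vectors, $DP_tf(x(0))$ is the conditional expectation of $Df(x(t))\hat J_t$. So for tame $f$ with values in $(\bbR^N)^\Lambda$, the first relation in \eqref{eq:ibp} becomes
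\begin{equation}\label{eq:fdt}
-\frac{\de}{\de t}(X_i,P_tf_i)=\E\tr_i\big(Df(x(t))J_{t,0}\big)+o(1).
\end{equation}

Expand $J_{t,s}$ in its Dyson series around $e^{-\lambda(t-s)}$. The term with $k$ Hessians has norm at most $K^{k+1}/k!$. By induction using Lemma~\ref{lem:trace}, the trace of each term converges to a deterministic function of $t-s$. Taking $f=X$ in \eqref{eq:fdt} identifies the sum, so that $\tr_iJ_{t,s}\to\chi_i(t-s)$. Now apply Lemma~\ref{lem:trace} term by term to $M(z)J_{t,0}$, and let $s$ be the time of the Hessian that is paired with $M(z)$. For any random tuple $z$ of vectors of norm at most $K\sqrt N$, we obtain
\begin{equation}\label{eq:dyson}
\tr_i\big(M(z)J_{t,0}\big)=\beta\int_0^t\sum_j\eta_{ij}(z,x(s))\,\chi_j(t-s)\,\chi_i(s)\,\de s+o(1).
\end{equation}
With $z=x(t)$, the equation for $J$ yields
\[
\chi_i'(t)=-\lambda_i\chi_i(t)+\beta^2\int_0^t\sum_j\partial_{ij}\xi(C(t-s))\,\chi_j(t-s)\,\chi_i(s)\,\de s,\qquad\chi_i(0)=1 .
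\]
The sum over $j$ is a total derivative. Integrating,
\begin{equation}\label{eq:mct}
\chi_i(t)=1-\lambda_i\big(1-C_i(t)\big)+\beta^2\int_0^t\big[\partial_i\xi(\one)-\partial_i\xi(C(t-s))\big]\chi_i(s)\,\de s .
\end{equation}
As $t\to\infty$, the right side tends to $1-(1-q_i)\big[\lambda_i-\beta^2(\partial_i\xi(\one)-\partial_i\xi(q))\big]$. This limit must be zero because $\chi_i$ is integrable. The first three claims follow.

In the mean-field model, use $\chi\geq0$ and $C(t-s)\geq C(t)$ in \eqref{eq:mct}. With $u=C(t)$, this gives
\[
0\leq1-(1-u)\big[\lambda-\beta^2p(1-u^{p-1})\big].
\]
By \eqref{eq:plateau}, this says that $\varphi(u)\geq\varphi(q)$. The function $C$ takes every value in $(q,1)$.
\end{proof}

\subsection{The TAP Equation}

We now specialize to the mean-field model. We show that the local magnetization approximately solves the TAP equation, as predicted in \cite{KPV93,Bir99}. Put
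\begin{equation}\label{eq:tau}
\tau=\beta^2pq^{p-2}(1-q)^2,\qquad\kappa=\frac{1+(p-1)\tau}{1-q},\qquad\Psi(m)=\beta\nabla H(m)-\kappa m .
\end{equation}

\begin{proposition}\label{prop:tap}
For each $\eps>0$, with probability tending to one there is a point $m$ with $\|m\|\leq\sqrt N$ and
\begin{equation}\label{eq:tap}
|R(m,m)-q|\leq\eps,\qquad|R(m,x(0))-q|\leq\eps,\qquad\|\Psi(m)\|\leq\eps\sqrt N .
\end{equation}
\end{proposition}

\begin{proof}
Let $m=P_tX$. Write $A\approx B$ if $\limsup_{t\to\infty}\limsup_N|A-B|=0$. It suffices to show that the three normalized errors in \eqref{eq:tap} have second moment $\approx0$.

For $v\leq s$, the overlap $R(m(x(s)),x(v))$ is a conditional expectation of $R(x(s+t),x(v))$. Hence
\begin{equation}\label{eq:mx}
\E\big(R(m(x(s)),x(v))-q\big)^2\approx0 .
\end{equation}
By \eqref{eq:pos}, we also have $(Dm,Dm)_s\approx0$ and
\begin{equation}\label{eq:cauchy}
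(P_sX-m,P_sX-m)\approx C(2s)-q,
\end{equation}
which tends to zero as $s\to\infty$.

Let $u$ be any map with $\|u\|\leq K\sqrt N$, $\|Du\|_\op\leq K\|Dm\|_\op$ and $\|Du\|_F\leq K\|Dm\|_F$, where $K$ does not depend on $t$. For fixed $s$, \eqref{eq:ibp} and Cauchy--Schwarz give $(u,\cL P_sX)\approx0$. So $(u,b)\approx0$ and $(u,P_sX)\approx(u,X)$. Letting $s\to\infty$ and using \eqref{eq:cauchy}, we find
\begin{equation}\label{eq:slow}
(u,P_sX)\approx(u,m)\ \text{ for all }s\geq0,\qquad\beta(u,\nabla H)\approx\lambda(u,m).
\end{equation}
Take $u=(R(m,m)-q)m$ and $s=0$. Together with \eqref{eq:mx}, this shows that $\E(R(m,m)-q)^2\approx0$.

Now take $u=\Psi(m)$. For $0\leq k\leq p-2$, define the tame map
\[
f_k(x)=p\,\sH\big(u(x),\underbrace{m(x),\dots,m(x)}_{p-2-k},\underbrace{x,\dots,x}_k,\,\cdot\,\big).
\]
Let $z$ be the tuple consisting of $u$, of $p-2-k$ copies of $m$, and of $k-1$ copies of $x$. Then $Df_k$ equals $\frac k{p-1}M(z)$, read as zero for $k=0$, up to a matrix of Frobenius norm at most $K(1+\|Dm\|_F)$. With $z$ evaluated at $x(s)$, and for $v\leq s$,
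\[
\eta(z,x(v))=p(p-1)\,R(u,x(v))\,R(m,x(v))^{p-2-k}\,R(x(s),x(v))^{k-1}.
\]
The last two overlaps concentrate at $q$ and $C(s-v)$. The first has mean $(P_{s-v}u,X)_v\approx(u,m)$, by \eqref{eq:ibp} and \eqref{eq:slow}. Therefore \eqref{eq:fdt} and \eqref{eq:dyson} give
\[
-\frac{\de}{\de s}(X,P_sf_k)\approx\beta p\,q^{p-2-k}\,(u,m)\int_0^skC(s-v)^{k-1}\chi(s-v)\chi(v)\,\de v .
\]
Integrate over $s\in[0,S]$. Replace $(X,P_Sf_k)$ by $(P_SX,f_k)$, and let $S\to\infty$ using \eqref{eq:cauchy}. The result is
\[
(X,f_k)-(m,f_k)\approx\beta p\,q^{p-2-k}(1-q^k)(1-q)\,(u,m).
\]
Since $(X,f_k)=(m,f_{k+1})$, the sum over $k$ telescopes:
\[
(u,\nabla H)-(u,\nabla H(m))\approx\beta p\big[1-q^{p-1}-(p-1)q^{p-2}(1-q)\big](u,m).
\]
By \eqref{eq:slow} and \eqref{eq:plateau}, this says that $\beta(u,\nabla H(m))\approx\kappa(u,m)$. That is, $(u,u)\approx0$.
\end{proof}

\section{Lower Bound: Proof of Theorems~\ref{thm:ground} and \ref{thm:gibbs}}

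Subsection~\ref{sub:first} treats the first piece of the schedule, in the free box. Subsection~\ref{sub:second} treats the second piece, in the mean-field model. Subsection~\ref{sub:bulk} transfers the second piece to the box, and Subsection~\ref{sub:end} combines the two.

\subsection{Cooling to the Static Transition}\label{sub:first}

In this subsection the boundary is free, and we assume that
\begin{equation}\label{eq:W}
\beta_1^2\Big(1+\frac{p(p-1)}{2W}\Big)<\beta_c^2 .
\end{equation}
The next lemma is the only place where the boundary helps. It is a form of the potential function argument for threshold saturation \cite{YJNP12,DJM13}.

\begin{lemma}\label{lem:sat}
If $q\in[0,1)^\Lambda$ satisfies $\frac{q_i}{1-q_i}\leq\beta_1^2\partial_i\xi(q)$ for all $i$, then $q=0$.
\end{lemma}

\begin{proof}
Extend $q$ by zero to $\bbZ^d$. For $k\in\bbZ$, let $u_k$ be the maximum of $q_i$ over the sites whose first coordinate is at most $k$. Let $v_k=W^{-1}\sum_{j=1}^Wu_{k+j}$. Both sequences increase from $0$ to $Q=\max_iq_i$. Since $\bar q_a\leq v_{a_1}$, the hypothesis and monotonicity give
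\[
\frac{u_k}{1-u_k}\leq\frac{\beta_1^2p}W\sum_{j=1}^Wv_{k-j}^{p-1}.
\]
Multiply by $u_k-u_{k-1}$ and sum over $k$. The left side becomes an upper Riemann sum for $\int_0^Q\frac u{1-u}\de u$. Hence
\[
-Q-\log(1-Q)\leq\beta_1^2\sum_kp\,v_k^{p-1}(v_k-v_{k-1})
\leq\beta_1^2\Big(Q^p+\frac{p(p-1)}2Q^{p-2}\sum_k(v_k-v_{k-1})^2\Big).
\]
Each increment of $v$ is at most $Q/W$, so the last sum is at most $Q^2/W$. By \eqref{eq:betas} and \eqref{eq:W}, this forces $Q=0$.
\end{proof}

\begin{proposition}\label{prop:first}
Use the linear schedule from $0$ to $\beta_1$ of duration $T$, and let $\mathbb Q_T$ be the law of $(G,x(T))$. Then for every $L\geq W$,
\[
\lim_{T\to\infty}\limsup_{N\to\infty}N^{-1}\KL(\mathbb Q_T\|\bbP_{\beta_1})=0 .
\]
\end{proposition}

\begin{proof}
Fix $\eta>0$ with $\beta_1^2p\eta^{p-2}\leq1$. By Lemma~\ref{lem:sat} and compactness, there is $\delta>0$ such that
\begin{equation}\label{eq:robust}
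\frac{q_i}{1-q_i}\leq\beta_1^2\partial_i\xi(q)+\beta_1p\sqrt{2\delta}\ \text{ for all }i\quad\Longrightarrow\quad\max_iq_i\leq\eta .
\end{equation}
We verify \eqref{eq:hyp} for $\gamma(\beta)=\beta^2\xi(\one)/2-\delta$. Consider a locally stationary sequence $\mathbb Q$ at $\beta<\beta_1$ with $\liminf\cF>\gamma(\beta)$. By \eqref{eq:F}, eventually $\KL(\mathbb Q\|\bbP_\beta)\leq\delta N$.

Under $\bbP_\beta$, the variable $r_i(x)$ is Gaussian with mean $\beta\partial_i\xi(\one)$ and variance $(\partial_i\xi(\one)+\partial_{ii}\xi(\one))/N\leq p^2/N$. The variational formula for relative entropy gives $\E_{\mathbb Q}r_i\leq\beta\partial_i\xi(\one)+p\sqrt{2\delta}$. By \eqref{eq:plateau}, the plateau satisfies the hypothesis of \eqref{eq:robust}. So $\max_iq_i\leq\eta$, and
\[
\beta^2\sum_i\partial_i\xi(q)\leq\beta^2p\,\eta^{p-2}\sum_a\bar q_a\leq\sum_iq_i .
\]
Now \eqref{eq:euler} and \eqref{eq:plateau} give
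\[
p\beta\lim\cE=p\beta^2\xi(\one)+\sum_i\Big(\frac{q_i}{1-q_i}-\beta^2\partial_i\xi(q)\Big)\geq p\beta^2\xi(\one).
\]
This is \eqref{eq:hyp}. Lemma~\ref{lem:compare} and \eqref{eq:balance} show that $\liminf_T\liminf_N\cF_T\geq\beta_1^2\xi(\one)/2$. By \eqref{eq:F}, this is the claim.
\end{proof}

\subsection{Cooling Past the Static Transition}\label{sub:second}

In this subsection $L=W=1$ and $\beta>\beta_d$. The function $\tau_\beta(u)=\beta^2pu^{p-2}(1-u)^2$ is unimodal and decreases on $[q_d,1]$. Moreover $\tau_\beta(q_d)>\frac1{p-1}$, and
\begin{equation}\label{eq:phiprime}
\varphi'(u)=\frac{1-(p-1)\tau_\beta(u)}{(1-u)^2}.
\end{equation}
For $0<\tau\leq\frac1{p-1}$, let $q(\beta,\tau)$ be the root of $\tau_\beta(q)=\tau$ in $(q_d,1)$. With $q=q(\beta,\tau)$, define
\begin{align*}
\Sigma(\tau)&=\frac{\tau-1-\log\tau}2-\frac{(1-\tau)^2}{2p\tau},\\
\Phi(\beta,\tau)&=\Sigma(\tau)+\beta\se(\tau)q^{p/2}+\tfrac12\log(1-q)+\tfrac12\beta^2\theta(q).
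\end{align*}
In the language of \cite{CS95}, $\Sigma$ is the complexity of the states with zero temperature energy $\se(\tau)$, and $\Phi$ is their total free energy.

\begin{lemma}\label{lem:calc}
Let $\beta\geq\beta_1>\beta_d$ and $\tau_1=1-q_+(\beta_1)$.
\begin{enumerate}
\item[(a)] We have $\partial_\beta\Phi=\se(\tau)q^{p/2}+\beta\theta(q)=\dfrac{\varphi(q)-1+\beta^2p}{p\beta}$, and this is nonincreasing in $\tau$.
\item[(b)] The function $\Phi(\beta,\cdot)$ is strictly decreasing on $[\tau_1,\frac1{p-1}]$, and $\Phi(\beta_1,\tau_1)=\beta_1^2/2$.
\item[(c)] For $\beta\geq\beta_c$ we have $\Phi(\beta,1-q_+(\beta_c))=F(\beta)$. For fixed $\tau$, $\Phi(\beta,\tau)/\beta\to\se(\tau)$ as $\beta\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\kappa$ as in \eqref{eq:tau}, the definition of $q$ gives
\begin{equation}\label{eq:ids}
\beta q^{p/2}=\sqrt{\tau/p}\,\frac q{1-q},\qquad\beta\se(\tau)q^{p/2}=\frac{\kappa q}p .
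\end{equation}
Also $\theta'(q)=-p(p-1)q^{p-2}(1-q)$. So the partial derivative in $q$ of the expression defining $\Phi$ is $\frac\kappa2-\frac\kappa2=0$. This gives the first formula in (a), and \eqref{eq:ids} gives the second. Monotonicity holds because $q$ decreases in $\tau$, and $\varphi'\geq0$ on the range of $q$ by \eqref{eq:phiprime}.

Similarly,
\[
\partial_\tau\Phi=\Sigma'(\tau)+\beta q^{p/2}\se'(\tau)=\frac{1-(p-1)\tau}{2p\tau}\Big(\frac{1-\tau}\tau-\frac q{1-q}\Big).
\]
For $\tau<\frac1{p-1}$, this is negative exactly when $\tau>1-q$. Note that $q(\beta_1,\tau_1)=q_+(\beta_1)$. If $\tau>\tau_1$, then $q'=q(\beta_1,\tau)$ lies in $(q_d,q_+(\beta_1))$. So $\tau/(1-q')=\beta_1^2pq'^{p-2}(1-q')>1$. Since $q(\beta,\tau)\geq q'$, the monotonicity in (b) follows.

At $(\beta_1,\tau_1)$ we have $\tau=1-q$ and $\beta_1^2q^p=q^2/(p\tau)$. Substitution gives
\[
\Sigma(\tau_1)=-\tfrac12\big(q+\log(1-q)+\beta_1^2q^p\big),\qquad\Phi(\beta_1,\tau_1)=\beta_1^2/2 .
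\]
For $\beta_1=\beta_c$ the first expression vanishes by \eqref{eq:betas}. Proposition~\ref{prop:static}(a) then gives the first claim in (c). The second holds because $1-q$ is of order $1/\beta$.
\end{proof}

\begin{proposition}\label{prop:entropy}
Consider a locally stationary sequence at $\beta>\beta_d$ in the mean-field model. Let $q$ be its plateau along a subsequence as in Section~\ref{sec:local}, and let $\tau=\tau_\beta(q)$. Then $\tau\leq\frac1{p-1}$, $q=q(\beta,\tau)$, and
\[
\lim\cE=\partial_\beta\Phi(\beta,\tau),\qquad\limsup\cF\leq\Phi(\beta,\tau).
\]
\end{proposition}

\begin{proof}
The set $\{\tau_\beta>\frac1{p-1}\}$ is an interval $(u_-,u_+)$ containing $q_d$. Proposition~\ref{prop:plateau} gives $\varphi'(q)\geq0$, so $q$ lies outside this interval. If $q\leq u_-$, then $\varphi(q)\geq\varphi(0)=1$ by \eqref{eq:phiprime}. But $\varphi(q_d)<1$ because $\beta>\beta_d$, and this contradicts Proposition~\ref{prop:plateau}. Hence $q\geq u_+$, which proves the first two claims. The formula for $E:=\lim\cE$ follows from \eqref{eq:euler}, \eqref{eq:plateau} and Lemma~\ref{lem:calc}(a).

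For the last claim, fix a small $\delta>0$. Let $\mathcal A$ be the event that:
\begin{itemize}
\item $G$ is regular, and $|H(x)/N-E|\leq\delta$;
\item for all $\|m\|\leq\sqrt N$, the quantity $N^{-1}\log\det(|\nabla\Psi(m)|+\delta)$ is within $\delta$ of the value given by the semicircle law of Lemma~\ref{lem:trace};
\item some $m$ with $\|m\|\leq\sqrt N$ satisfies \eqref{eq:tap} with $\eps=\delta^4$.
\end{itemize}
The probability of $\mathcal A$ tends to one along our sequence. We bound $\bbP_0(\mathcal A)$ by a volume form of the Kac--Rice formula. Below, $o_\delta(1)$ tends to zero when $N\to\infty$ and then $\delta\to0$.

On $\mathcal A$, consider the ellipsoid of points
\[
m'=m+\big(|\nabla\Psi(m)|+\delta\big)^{-1}w,\qquad\|w\|\leq\delta^3\sqrt N .
\]
These satisfy $\|m'-m\|\leq\delta^2\sqrt N$. By Taylor's theorem they lie in
\[
\mathcal V=\big\{m':\ |R(m',m')-q|\leq\delta,\ \ |R(m',x)-q|\leq\delta,\ \ \|\Psi(m')\|\leq(1+K\delta)\delta^3\sqrt N\big\}.
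\]
For the semicircle law of variance $v$, and for $a>0$ with $va^2\leq1$, the mean of $s\mapsto\log|a^{-1}+va-s|$ is $-\log a+va^2/2$. We apply this with $v=\beta^2\xi''(q)$ and $a=1-q$. Then $a^{-1}+va=\kappa$ and $va^2=(p-1)\tau\leq1$. Let $\omega$ be the volume of a ball of radius $\delta^3\sqrt N$. On $\mathcal A$ we obtain
\begin{equation}\label{eq:vol1}
\frac1N\log\frac{\operatorname{vol}\mathcal V}\omega\geq\log(1-q)-\frac{(p-1)\tau}2-o_\delta(1).
\end{equation}

Next we bound the $\bbP_0$-expectation of $\operatorname{vol}\mathcal V$ on the event $|H(x)/N-E|\leq\delta$. Fix $x$. By Fubini's theorem there are three factors, which we compute up to $e^{No_\delta(1)}$.

The set of $m'$ obeying the two overlap constraints has volume $(2\pi e\,q(1-q))^{N/2}$.

For such an $m'$, the vector $\beta\nabla H(m')$ is a centered Gaussian. Its variance is $\tau q/(1-q)^2+O(\delta)$ in the directions orthogonal to $m'$, and $p$ times larger along $m'$. So the constraint on $\Psi(m')$ has probability at most
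\[
\omega\,\Big(\frac{2\pi\tau q}{(1-q)^2}\Big)^{-N/2}\exp\Big(-N\frac{(1+(p-1)\tau)^2}{2p\tau}\Big).
\]

Finally write $x=am'+w$ with $w\perp m'$, so that $a=1+O(\delta)$. Given $\nabla H(m')$, the variable $H(x)$ is Gaussian with variance $N(\theta(q)+O(\delta))$. Its mean is
\[
\frac{a^p}p\la m',\nabla H(m')\ra+a^{p-1}\la w,\nabla H(m')\ra=N\Big(\frac{\kappa q}{p\beta}+O(\delta)\Big).
\]
By \eqref{eq:ids} and Lemma~\ref{lem:calc}(a), $E-\frac{\kappa q}{p\beta}=\beta\theta(q)$. So the energy constraint has conditional probability at most $e^{-N\beta^2\theta(q)/2}$.

Multiply the three factors, and apply Markov's inequality with \eqref{eq:vol1}. Since
\[
\frac{1-\log\tau+(p-1)\tau}2-\frac{(1+(p-1)\tau)^2}{2p\tau}=\Sigma(\tau),
\]
we get
\[
\frac1N\log\bbP_0(\mathcal A)\leq\Sigma(\tau)+\tfrac12\log(1-q)-\tfrac12\beta^2\theta(q)+o_\delta(1)=\Phi(\beta,\tau)-\beta E+o_\delta(1).
\]
By \eqref{eq:fano} and \eqref{eq:F}, it follows that $\limsup\cF\leq\Phi(\beta,\tau)$.
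\end{proof}

\begin{proposition}\label{prop:second}
Let $\beta>\beta_1>\beta_d$ and $\tau_1=1-q_+(\beta_1)$. In the mean-field model started from $\bbP_{\beta_1}$, use the linear schedule from $\beta_1$ to $\beta$ of duration $T$. Then
\[
\liminf_{T\to\infty}\ \liminf_{N\to\infty}\int_0^T\dot\beta_t\cE_t\,\de t\ \geq\ \Phi(\beta,\tau_1)-\frac{\beta_1^2}2 .
\]
\end{proposition}

\begin{proof}
Fix $\tau'\in(\tau_1,\frac1{p-1})$ and let $\gamma=\Phi(\cdot,\tau')$. By Lemma~\ref{lem:calc}(b), $\gamma(\beta_1)<\beta_1^2/2$. Suppose that a locally stationary sequence at $\alpha\in(\beta_1,\beta)$ has $\liminf\cF>\gamma(\alpha)$. Proposition~\ref{prop:entropy} gives $\Phi(\alpha,\tau)>\Phi(\alpha,\tau')$. So $\tau<\tau'$, by Lemma~\ref{lem:calc}(b). By Lemma~\ref{lem:calc}(a),
\[
\lim\cE=\partial_\beta\Phi(\alpha,\tau)\geq\partial_\beta\Phi(\alpha,\tau')=\gamma'(\alpha).
\]
This is \eqref{eq:hyp}. Apply Lemma~\ref{lem:compare}, and let $\tau'\downarrow\tau_1$.
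\end{proof}

\subsection{Comparison with the Mean-Field Model}\label{sub:bulk}

\begin{proposition}\label{prop:bulk}
Fix $\beta_0\geq0$ and a schedule on $[0,T]$. Run the periodic, free and mean-field dynamics, each from its own planted law $\bbP_{\beta_0}$. For each $t\leq T$,
\[
\lim_{N\to\infty}\big|V^{-1}\cE_t^{\rm per}-\cE_t^{\rm mf}\big|=0,\qquad
\limsup_{N\to\infty}V^{-1}\big|\cE_t^{\rm free}-\cE_t^{\rm per}\big|\leq KL^{-1/2},
\]
where $K$ does not depend on $L$ or $t$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:conc}, we may replace $x(t)$ by $\pi y(t)$ throughout.

We use multi-species state evolution \cite[Proposition 2.2 and Theorem 2]{HS24}, in the following linear case. Let $H^0$ be the Hamiltonian with disorder $G^0$. Let $g^0,g^1,\dots$ be independent standard Gaussian vectors. For scalars $a_{kl}$ and $c_{kl}$, define
\[
m^k=\sum_{l=1}^ka_{kl}w^l+\sum_{l=0}^kc_{kl}g^l,\qquad
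w_i^{k+1}=\nabla_iH^0(m^k)-\sum_{l=1}^ka_{kl}\Big(\sum_j\partial_{ij}\xi(Q^{k,l-1})\Big)m_i^{l-1},
\]
where $Q^{kl}$ is the limit in probability of $R(m^k,m^l)$. These limits exist, and they are determined recursively by $R_i(w^{k+1},w^{l+1})\to\partial_i\xi(Q^{kl})$ and $R_i(w^k,g^l)\to0$.\footnote{The paper \cite{HS24} has a standing assumption that all quadratic and cubic interactions are present. It can be met by adding such terms with a small coefficient. The finitely many iterates and the recursion are both continuous as this coefficient tends to zero.}

For the periodic boundary condition,
\[
\partial_i\xi(q\one)=pq^{p-1},\qquad\sum_j\partial_{ij}\xi(q\one)=p(p-1)q^{p-2}.
\]
So all the limiting overlaps are independent of the site, and equal to those of the mean-field model.

Consider the Euler scheme for \eqref{eq:y} with step $h$,
\[
y^{k+1}=y^k+h\,b^{\beta^k}(\pi y^k)+\sqrt{2h}\,g^{k+1},
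\]
where $\beta^k$ is the average of the schedule over the step. Its mean squared error is at most $KhN$. Realize $y^0=x(0)$ by normalizing the blocks of $g^0$. Under the planted law,
\[
\nabla_iH(z)=\nabla_iH^0(z)+\beta_0\,\partial_i\xi\big(R(z,x(0))\big)\,x_i(0).
\]
The scalar coefficients in this formula, in $\pi$ and in $b$ are continuous functions of overlaps. By induction on $k$, each of $y^k$, $\pi y^k$ and $\nabla H(\pi y^k)$ is therefore within $o(\sqrt N)$, in probability, of a linear combination of the $w^l$ and $g^l$. Here we take $m^k$ to be the combination that approximates $\pi y^k$. The coefficients are deterministic and do not depend on the site or on $(L,W,d)$. Since $pH(z)=\la z,\nabla H(z)\ra$, the limit of $H(\pi y^k)/(NV)$ is the same as in the mean-field model. Letting $h\to0$ proves the first claim.

For the second claim, each periodic window is a disjoint union of free windows. Take the free tensors to be the corresponding subtensors of the periodic ones, and use the same $x(0)$ and $B$. This couples the two planted laws. The two drifts differ only at the $O(L^{d-1})$ sites within distance $W$ of the boundary, and by at most $K\sqrt N$ at each. Their Lipschitz constants do not depend on $L$. By Gr\"onwall's inequality,
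\[
\|y^{\rm free}(t)-y^{\rm per}(t)\|^2\leq KNL^{d-1}.
\]
On the product of balls, $\|\nabla H\|\leq K\sqrt{NV}$ and $|H^{\rm free}-H^{\rm per}|\leq KNL^{d-1}$, with $K$ independent of $L$. The claim follows.
\end{proof}

\subsection{Completing the Proofs}\label{sub:end}

We show that for $\beta,\eps,W,L$ as in Theorem~\ref{thm:gibbs}, some two-speed schedule ending at $\beta$ satisfies
\begin{equation}\label{eq:goal}
\liminf_{N\to\infty}V^{-1}\cF_T\geq F(\beta)-\eps .
\end{equation}
For $\beta<\beta_c$ this follows from Proposition~\ref{prop:first} with $\beta_1=\beta$, because $\xi(\one)/V\to1$ as $L\to\infty$. Let $\beta\geq\beta_c$, and put $\delta=\eps/6$. We choose the parameters in the following order.

\begin{enumerate}
\item By Lemma~\ref{lem:calc}(c) and continuity, choose $\beta_1\in(\beta_d,\beta_c)$ with $\Phi(\beta,1-q_+(\beta_1))\geq F(\beta)-\delta$.

\item By Proposition~\ref{prop:second}, choose the duration $T_2$ of the linear piece from $\beta_1$ to $\beta$ so that
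\[
\frac{\beta_1^2}2+\liminf_N\int_0^{T_2}\dot\beta_t\cE_t^{\rm mf}\,\de t\geq F(\beta)-2\delta .
\]

\item Let $W$ be any integer satisfying \eqref{eq:W}.

\item By Proposition~\ref{prop:bulk}, for all large $L$ the free dynamics started from $\bbP_{\beta_1}$ satisfies
\begin{equation}\label{eq:planted}
\frac{\beta_1^2\xi(\one)}2+\liminf_N\int_0^{T_2}\dot\beta_t\cE_t^{\rm free}\,\de t\geq V\big(F(\beta)-4\delta\big).
\end{equation}
\end{enumerate}

It remains to choose the duration $T_1$ of the piece from $0$ to $\beta_1$. Let $\zeta=\limsup_NN^{-1}\KL(\mathbb Q_{T_1}\|\bbP_{\beta_1})$. By Proposition~\ref{prop:first}, $\zeta\to0$ as $T_1\to\infty$. Running the second piece from both laws does not increase their relative entropy.

From the planted start, the event that $H(x(t))/N$ differs from $\cE_t^{\rm free}$ by more than $\eta$ has probability at most $e^{-cN}$, by Lemma~\ref{lem:conc}. Here $c$ does not depend on $T_1$ or on $t\leq T_2$. By \eqref{eq:fano}, the same event has probability at most $\zeta/c+o(1)$ for the annealed process. So the energy of the annealed process satisfies
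\[
\limsup_N\big|\cE_{T_1+t}-\cE_t^{\rm free}\big|\leq\eta+K\zeta/c .
\]
With $T=T_1+T_2$, equations \eqref{eq:F} and \eqref{eq:balance} give
\[
\cF_T\geq\frac{\beta_1^2\xi(\one)}2-\zeta-o(1)+\int_{T_1}^T\dot\beta_t\cE_t\,\de t .
\]
Choose $\eta$ small and then $T_1$ large. Together with \eqref{eq:planted}, this proves \eqref{eq:goal}.

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
For the uniform start, $G$ has its original law. Hence $\E\,\KL(\nu_T\|\mu_\beta)=\E\log Z_\beta-N\cF_T$. Combine \eqref{eq:goal} with Proposition~\ref{prop:static}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
By Lemma~\ref{lem:calc}(c), we can choose $\beta\geq1$ with $F(\beta)/\beta\geq E_\star-\eps/3$. By \eqref{eq:F}, $\beta\cE_T\geq\cF_T$. So \eqref{eq:goal}, with $\eps/3$ in place of $\eps$, gives $\liminf_N\cE_T/V\geq E_\star-2\eps/3$. Lemma~\ref{lem:conc} turns this into the lower bound.

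For the upper bound, a regular $H$ is $K\sqrt N$-Lipschitz on $\cS$. Integrating over a ball of radius $\sqrt N/\beta$ around a maximizer gives $\log Z_\beta\geq\beta\max H-KN(1+\log\beta)$ for all $\beta\geq1$. Apply Proposition~\ref{prop:static}(b) and let $\beta\to\infty$. This shows that $\limsup_N\E\max H/(NV)\leq E_\star$. Gaussian concentration of the maximum finishes the proof.
\end{proof}

\section{Upper Bound and State Following}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
By Proposition~\ref{prop:bulk} with $\beta_0=0$ and Lemma~\ref{lem:conc}, it suffices to prove the first two claims for the expected energy in the mean-field model.

For the upper bound we argue as in \cite{Sel24}. Fix $x(0)$ and $B$. The map $G\mapsto\pi y(T)$ is $K$-Lipschitz on the regular set. By Kirszbraun's theorem it extends to a $K$-Lipschitz map $\mathcal A$ into the ball of radius $\sqrt N$. By \cite[Theorem 1 and Corollary 1.8]{HS23}, every such map satisfies
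\[
\bbP\big[H(\mathcal A(G))\geq(E_\infty+\eta)N\big]\leq e^{-cN}
\]
for each $\eta>0$. Averaging over $x(0)$ and $B$ gives $\limsup_N\cE_T^{\rm mf}\leq E_\infty$.

By \cite[Theorem 1.1]{Sel24}, the mean-field dynamics at a large constant $\beta$ has energy at least $(E_\infty-\eps/2)N$ after a constant time, with probability $1-e^{-cN}$. The conventions there differ from ours only by factors of two in $\beta$ and in time. This gives the second claim.

Finally, use the coupling from the proof of Proposition~\ref{prop:bulk} with $\beta_0=0$. The difference $H^{\rm per}-H^{\rm free}$ is centered and independent of $H^{\rm free}$. By Jensen's inequality, $\E\max H^{\rm per}\geq\E\max H^{\rm free}$. Theorem~\ref{thm:ground} gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:follow}]
Let $\tau_1=1-q_+(\beta_1)$, and start first from $\bbP_{\beta_1}$. Proposition~\ref{prop:second}, \eqref{eq:balance} and the inequality $\beta\cE_T\geq\cF_T$ give
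\[
\liminf_T\liminf_N\cE_T\geq\Phi(\beta,\tau_1)/\beta .
\]
The right side tends to $\se(\tau_1)$ as $\beta\to\infty$.

The law of $(G,x(0))$ in the corollary has density $e^{N\beta_1^2/2}/Z_{\beta_1}$ with respect to $\bbP_{\beta_1}$. By Proposition~\ref{prop:static}(a) and Gaussian concentration of $\log Z_{\beta_1}$, this density is $e^{o(N)}$ with probability tending to one under the original law of $G$. So the exponentially unlikely events of Lemma~\ref{lem:conc} remain unlikely, and the expected energies under the two starts differ by $o(1)$.
\end{proof}

\footnotesize
\begin{thebibliography}{LMRRW24}

\bibitem[AB\v C13]{ABC13} A. Auffinger, G. Ben Arous, and J. \v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 66(2):165--201, 2013.

\bibitem[AMV15]{AMV15} V. Aref, N. Macris, and M. Vuffray. Approaching the rate-distortion limit with spatial coupling, belief propagation, and decimation. \emph{IEEE Trans. Inform. Theory}, 61, 2015.

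\bibitem[BBM96]{BBM96} A. Barrat, R. Burioni, and M. M\'ezard. Dynamics within metastable states in a mean-field spin glass. \emph{J. Phys. A}, 29:L81, 1996.

\bibitem[BDG06]{BDG06} G. Ben Arous, A. Dembo, and A. Guionnet. Cugliandolo--Kurchan equations for dynamics of spin-glasses. \emph{Probab. Theory Related Fields}, 136(4):619--660, 2006.

\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bir99]{Bir99} G. Biroli. Dynamical TAP approach to mean field glassy systems. \emph{J. Phys. A}, 32(48):8365, 1999.

\bibitem[BS22]{BS22} E. Bates and Y. Sohn. Crisanti--Sommers formula and simultaneous symmetry breaking in multi-species spherical spin glasses. \emph{Comm. Math. Phys.}, 2022. arXiv:2109.14791.

\bibitem[CDK97]{CDK97} L. F. Cugliandolo, D. S. Dean, and J. Kurchan. Fluctuation-dissipation theorems and entropy production in relaxational systems. \emph{Phys. Rev. Lett.}, 79:2168, 1997.

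\bibitem[CFMZ14]{CFMZ14} F. Caltagirone, S. Franz, R. G. Morris, and L. Zdeborov\'a. Dynamics and termination cost of spatially coupled mean-field models. \emph{Phys. Rev. E}, 89, 2014.

\bibitem[CHS93]{CHS93} A. Crisanti, H. Horner, and H.-J. Sommers. The spherical $p$-spin interaction spin-glass model: the dynamics. \emph{Z. Phys. B}, 92:257--271, 1993.

\bibitem[CK93]{CK93} L. F. Cugliandolo and J. Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. \emph{Phys. Rev. Lett.}, 71(1):173, 1993.

\bibitem[CS95]{CS95} A. Crisanti and H.-J. Sommers. Thouless--Anderson--Palmer approach to the spherical $p$-spin spin glass model. \emph{J. Phys. I France}, 5:805--813, 1995.

\bibitem[DJM13]{DJM13} D. L. Donoho, A. Javanmard, and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inform. Theory}, 59, 2013.

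\bibitem[DS20]{DS20} A. Dembo and E. Subag. Dynamics for spherical spin glasses: disorder dependent initial conditions. \emph{J. Stat. Phys.}, 181:465--514, 2020.

\bibitem[FM07]{FM07} S. Franz and A. Montanari. Analytic determination of dynamical and mosaic length scales in a Kac glass model. \emph{J. Phys. A}, 40:F251, 2007.

\bibitem[FT04]{FT04} S. Franz and F. L. Toninelli. Kac limit for finite-range spin glasses. \emph{Phys. Rev. Lett.}, 92:030602, 2004.

\bibitem[GM05]{GM05} A. Guionnet and C. Mazza. Long time behaviour of the solution to non-linear Kraichnan equations. \emph{Probab. Theory Related Fields}, 131(4):493--518, 2005.

\bibitem[HLY26]{HLY26} Z. Hou, J. Liu, and Y. Yu. Simulated annealing and weak Poincar\'e inequalities with inverse-polynomial accuracy for the Sherrington--Kirkpatrick model. arXiv:2610.09882, 2026.

\bibitem[HMRW25]{HMRW25} B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. In \emph{Proc. 57th STOC}, 2025.

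\bibitem[HMU13]{HMU13} S. H. Hassani, N. Macris, and R. Urbanke. Threshold saturation in spatially coupled constraint satisfaction problems. \emph{J. Stat. Phys.}, 150, 2013. arXiv:1112.6320.

\bibitem[HS21]{HS21} B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.

\bibitem[HS23]{HS23} B. Huang and M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172, 2023.

\bibitem[HS24]{HS24} B. Huang and M. Sellke. Optimization algorithms for multi-species spherical spin glasses. \emph{J. Stat. Phys.}, 2024. arXiv:2308.09672.

\bibitem[KPV93]{KPV93} J. Kurchan, G. Parisi, and M. A. Virasoro. Barriers and metastable states as saddle points in the replica approach. \emph{J. Phys. I France}, 3:1819--1838, 1993.

\bibitem[KRU11]{KRU11} S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

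\bibitem[KZ10]{KZ10} F. Krzakala and L. Zdeborov\'a. Following Gibbs states adiabatically: the energy landscape of mean-field glassy systems. \emph{Europhys. Lett.}, 90:66002, 2010.

\bibitem[LMRRW24]{LMRRW24} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In \emph{Proc. 65th FOCS}, 2024.

\bibitem[Sel24]{Sel24} M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 77, 2024.

\bibitem[Sub21]{Sub21} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 74(5):1021--1044, 2021.

\bibitem[Sub23]{Sub23} E. Subag. The free energy of spherical pure $p$-spin models: computation from the TAP approach. \emph{Probab. Theory Related Fields}, 2023. arXiv:2101.04352.

\bibitem[Swa07]{Swa07} S. F. Swallen et al. Organic glasses with exceptional thermodynamic and kinetic stability. \emph{Science}, 315:353, 2007.

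\bibitem[Wol09]{Wol09} P. G. Wolynes. Spatiotemporal structures in aging and rejuvenating glasses. \emph{Proc. Natl. Acad. Sci. USA}, 106:1353, 2009.

\bibitem[YJNP12]{YJNP12} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister. A simple proof of threshold saturation for coupled scalar recursions. In \emph{Proc. 7th Int. Symp. on Turbo Codes and Iterative Information Processing}, 2012.

\end{thebibliography}
\end{document}
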